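\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*),itemsep=3pt,topsep=3pt}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp Conditions for Continuity of Finite-Horizon Values in Inventory Control with Setup Costs, Backorders, and Bounded Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far continuity of finite-horizon value functions extends in inventory control with setup costs, backorders, and bounded orders. As an application of their generalization of Berge's maximum theorem, Feinberg, Kasyanov, and Kraemer stated that these functions are finite and continuous when the holding/backorder cost is convex and has finite one-period expectations. This paper shows that the statement is true if the backorder cost grows at most quadratically, and that it is false once the quadratic bound is multiplied by any unbounded nondecreasing factor. In the counterexamples, the value function for a prescribed horizon $n\ge2$ is infinite for large backlogs, and it jumps between two finite values by almost the whole setup cost. If the demand is required to have a finite moment of order $p\ge1$, the critical growth exponent is $p+1$. The same threshold governs equicontinuity over finitely supported demands under uniform moment and cost bounds. The paper also locates all possible discontinuities, and it gives necessary and sufficient conditions for a fixed cost and for a fixed demand distribution. For robust inventory control it establishes the same threshold, with a counterexample consisting of two demand distributions, each of which alone has finite continuous values for all horizons.

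\medskip
\noindent\textbf{Keywords:} Berge's maximum theorem; continuity; inventory control; setup cost; robust optimization
\end{abstract}

\section{Introduction}

This paper examines the limits of continuity of value functions for the periodic-review inventory problem with a setup cost, backorders, and a bound on the order size. The $t$-horizon value functions are defined by $u_0^*=0$ and
\begin{equation}\label{eq:value}
u_t^*(x)=\inf_{y\in\Phi(x)}\bigl\{c_1\one_{\{y>0\}}+c_2y+\EE h(x+y-D)+\alpha\EE u_{t-1}^*(x+y-D)\bigr\},\qquad x\in X.
\end{equation}
Here $x$ is the inventory level, $\Phi(x)$ is the interval of feasible orders, $D$ is the demand, and $h$ is a convex holding/backorder cost. Because of the setup cost $c_1$, the objective function is discontinuous, and Berge's maximum theorem \cite{berge} does not apply to it directly.

For unlimited orders and storage, continuity of $u_t^*$ was proved by Simchi-Levi et al.\ \cite[Theorem 8.3.4]{simchi} for linear costs and by Feinberg and Liang \cite[Section 5]{fl} for convex costs. With bounded orders, optimal policies have a more complicated form; see Chen and Lambrecht \cite{chen}, Gallego and Scheller-Wolf \cite{gallego}, and Rossi et al.\ \cite{rossi}. Feinberg, Kasyanov, and Kraemer \cite{fkk} bypassed the form of the policies. They proved a maximum theorem for discontinuous objective functions, based on the feasible path transfer upper semicontinuity of Tian and Zhou \cite{tian}. Its application \cite[Theorem 14]{fkk} states that every $u_t^*$ is real-valued and continuous, with or without bounds on orders and storage, provided that
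\begin{equation}\label{eq:adm}
\EE h(z-D)<+\infty\qquad\text{for all }z\in X.
\end{equation}
Feinberg and Kraemer \cite{fk} continued the study of continuity for these constrained models over finite and infinite horizons. An extension to robust inventory control was proposed in \cite[Section 7]{fkk}.

The proof of \cite[Theorem 14]{fkk} dominates $u_t^*$ by the cost of never ordering and then applies \cite[Lemma 2]{fkk}, which requires this majorant to be integrable. That requirement concerns sums of several demands, and it does not follow from \eqref{eq:adm}. This paper shows that, for backorders and bounded orders, the conclusion itself can fail, and it finds the exact extent to which the conclusion holds.

The main result is a growth threshold. If $h(-x)=O(x^2)$ as $x\to+\infty$, then \eqref{eq:adm} implies that all $u_t^*$ are finite and locally Lipschitz. On the other hand, for every unbounded nondecreasing function $\omega\ge1$, every $n\ge2$, and every $\delta\in(0,c_1)$, there is a problem satisfying \eqref{eq:adm} and $h(z)\le(1+|z|)^2\omega(|z|)$ in which $u_n^*$ is finite near $0$ and
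\[
u_n^*(0)<\delta,\qquad u_n^*(x)\ge c_1\quad\text{for all }x<0.
\]
Theorems~\ref{thm:suff} and~\ref{thm:sharp} prove this in a general form. Under a moment condition $\EE w(D)<+\infty$ with a log-concave weight $w$, continuity is guaranteed by a bound of order $w$ on the marginal backorder cost, and by no nondecreasing bound that is not $O(w)$.

In these examples $u_n^*$ is infinite for large backlogs, and Theorem~\ref{thm:critical} shows that this is unavoidable. The threshold, however, does not depend on infinite values. For finitely supported demands all values are finite and continuous, and the same threshold decides whether bounds on one-period expectations yield a common modulus of continuity.

Section~\ref{sec:notation} introduces the notation. Section~\ref{sec:critical} shows that at most one of the functions $u_t^*$ is discontinuous, and that it has at most two points of discontinuity. Section~\ref{sec:growth} establishes the threshold. Section~\ref{sec:iff} gives necessary and sufficient conditions when either the cost or the demand is fixed. Section~\ref{sec:examples} presents explicit examples, and Section~\ref{sec:robust} treats robust inventory control. The results do not contradict the general maximum theorems \cite[Theorems 8 and 9]{fkk}, or the cases of lost sales and of unlimited orders in \cite[Theorem 14]{fkk}. Infinite horizons are not considered.

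We end this section by crediting related ideas from probability theory. Submultiplicativity is the classic condition for passing generalized moments to sums of independent random variables; see Sato \cite[Section 25]{sato}. Theorem~\ref{thm:cost} uses a shifted form of it. The two conditions in Theorem~\ref{thm:demand} are analogues, for integrated tails, of O-subexponential and O-exponential tails; see Kl\"uppelberg \cite{klu} and Shimura and Watanabe \cite{sw}. Constructions on rapidly growing scales are standard in that area, and the robust example is in the spirit of Leslie's \cite{leslie} proof that subexponentiality is not preserved by convolution.

\section{Notation}\label{sec:notation}

The costs $c_1,c_2>0$, the discount factor $\alpha\in(0,1]$, the order bound $L\in(0,+\infty)$, and the storage capacity $M\in(0,+\infty]$ are arbitrary and fixed. Let $X=\{x\in\RR:x\le M\}$ and $\Phi(x)=[0,L\wedge(M-x)]$. The demands $D,D_1,D_2,\ldots$ are i.i.d.\ with values in $[0,+\infty)$, and $S_t=D_1+\dots+D_t$, $S_0=0$. We write $z^+=z\vee0$ and $z^-=(-z)^+$. Continuity of a function with values in $[0,+\infty]$ refers to the order topology.

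A \emph{cost function} is a convex function $h:\RR\to[0,+\infty)$ with $h(0)=0$ and $h(z)\to+\infty$ as $|z|\to+\infty$. The pair $(h,D)$ is \emph{admissible} if \eqref{eq:adm} holds. These are the assumptions of \cite[Section 6]{fkk}. The cost of a backlog $x\in\RR$ is $b(x)=h(-x^+)$, so that $h(z)=b(-z)+h(z^+)$. The function $b$ is convex and nondecreasing, and $b'$ denotes its right derivative on $[0,+\infty)$. Let
\[
B_t(z)=\EE b(S_t-z),\qquad \pi_t(z)=\EE(S_t-z)^+,\qquad z\in\RR.
\]
The function $B_t:\RR\to[0,+\infty]$ is convex and nonincreasing, and it is right-continuous by monotone convergence. In addition,
\begin{equation}\label{eq:Brec}
B_{t+1}(z)=\EE B_t(z-D)\ge B_t(z).
\end{equation}
A pair is admissible if and only if $B_1$ is finite on $\RR$. In that case $\EE D<+\infty$, since $b$ grows at least linearly.

For $G:X\to[0,+\infty]$, define
\begin{equation}\label{eq:T}
m_G(x)=\inf_{y\in\Phi(x)}\{c_2y+G(x+y)\},\qquad \TT G=\min\{G,\;c_1+m_G\}.
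\end{equation}
Then \eqref{eq:value} reads $u_t^*=\TT G_t$, where $G_t(z)=\EE h(z-D)+\alpha\EE u_{t-1}^*(z-D)$. Berge's theorem \cite[Chapter 6, Section 3]{berge} states that the minimum of a continuous real function over a continuous multifunction with nonempty compact values is continuous. After composition with $\arctan$, it also applies to functions with values in $[0,+\infty]$. Hence $\TT G$ is continuous whenever $G$ is.

\begin{definition}[Full jump]
Let $\delta\in(0,c_1)$. A function $v:X\to[0,+\infty]$ has a \emph{$\delta$-full jump} at $\xi\in X$ if $v$ is finite exactly on $X\cap[\xi-L,+\infty)$, $v(\xi)<\delta$, and $v(x)\ge c_1$ for all $x<\xi$.
\end{definition}

\section{Continuity of values}

This section has three parts. The first describes the value functions of an arbitrary admissible pair. The second and third use this description to obtain conditions on the cost and on the one-period demand.

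\subsection{The critical horizon}\label{sec:critical}

\begin{definition}[Critical horizon and critical level]
The \emph{critical horizon} of an admissible pair is
\[
\tau=\inf\{t\ge1:B_t(z)=+\infty\text{ for some }z\in\RR\}\in\{2,3,\ldots,+\infty\}.
\]
If $\tau<+\infty$, let $a=\inf\{z:B_\tau(z)<+\infty\}\in(-\infty,+\infty]$. The \emph{critical level} is $\xi=a-(\tau-1)L$.
\end{definition}

\begin{theorem}[Description of discontinuities]\label{thm:critical}
Let $(h,D)$ be admissible.
\begin{enumerate}
\item If $t<\tau$, then $u_t^*$ is real-valued and continuous. If $t>\tau$, then $u_t^*\equiv+\infty$.
\item Let $\tau<+\infty$. Then $u_\tau^*(x)=+\infty$ for all $x\in X$ with $x<\xi-L$, and $u_\tau^*$ is discontinuous if and only if
\begin{equation}\label{eq:crit}
\xi\in X\quad\text{and}\quad B_\tau(a)<+\infty.
\end{equation}
\item Let $\tau<+\infty$, and let \eqref{eq:crit} hold. Then $u_\tau^*$ is finite on $X\cap[\xi-L,+\infty)$, it is continuous outside $\{\xi-L,\xi\}$, and $0\le u_\tau^*(\xi-)-u_\tau^*(\xi)\le c_1$. Moreover, for each $\delta\in(0,c_1)$ and all sufficiently small $\eps>0$, the $\tau$-horizon value function of $(\eps h,D)$ has a $\delta$-full jump at $\xi$.
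\end{enumerate}
In particular, all the functions $u_t^*$ are real-valued and continuous if and only if $\tau=+\infty$.
\end{theorem}

The proof separates from $G_t$ the last-period backorder cost that is incurred even when all later orders have size $L$. The next lemma shows that the remainder is controlled by only $t-1$ demands. The superscript $\eps$ refers to the pair $(\eps h,D)$, whereas $B_t$ always refers to $(h,D)$.

\begin{lemma}\label{lem:decomp}
Let $(h,D)$ be admissible, and let $t$ be an integer with $1\le t\le\tau$. For $\eps\in(0,1]$,
\begin{equation}\label{eq:decomp}
G_t^\eps(z)=\eps\alpha^{t-1}B_t(z+(t-1)L)+R_t^\eps(z),\qquad z\in X,
\end{equation}
where $R_t^\eps:X\to[0,+\infty)$ is continuous, and $R_t^\eps\to0$ pointwise as $\eps\downarrow0$. For each $\beta\in X\cap[0,+\infty)$ there is a constant $C$, independent of $\eps$, such that $R_t^\eps\le C(1+B_{t-1})$ on $(-\infty,\beta]$.
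\end{lemma}

\begin{proof}
For $t=1$, the function $R_1^\eps(z)=\eps\EE h((z-D)^+)$ is continuous by bounded convergence, and it is at most $\eps h(\beta)$ for $z\le\beta$.

Suppose the statement holds for some $t<\tau$. The function $B_t$ is finite and convex, and therefore continuous. Thus $G_t^\eps$ and $\TT G_t^\eps$ are finite and continuous. Let
\[
\rho^\eps(x)=\TT G_t^\eps(x)-\eps\alpha^{t-1}B_t(x+tL).
\]
This function is continuous. It is nonnegative, because orders do not exceed $L$ and $B_t$ is nonincreasing. Also, $\rho^\eps\le G_t^\eps\to0$ pointwise as $\eps\downarrow0$. If $x\le-L$, then the order $L$ is feasible, and
\[
\rho^\eps(x)\le c_1+c_2L+R_t^\eps(x+L)\le c_1+c_2L+C(1+B_{t-1}(x)).
\]
If $-L\le x\le\beta$, then $\rho^\eps(x)\le G_t^\eps(x)\le B_t(-L)+C(1+B_{t-1}(x))$. Hence $\rho^\eps\le C'(1+B_{t-1})$ on $(-\infty,\beta]$, with $C'$ independent of $\eps$.

By \eqref{eq:Brec}, formula \eqref{eq:decomp} holds for $t+1$ with
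\[
R_{t+1}^\eps(z)=G_1^\eps(z)+\alpha\EE\rho^\eps(z-D).
\]
For $z\le\beta$ this is at most $h(\beta)+B_1(z)+C'(1+B_t(z))$, which gives the required bound because $B_1\le B_t$. For $z$ in any interval $[z_0,\beta]$, the random variables $\rho^\eps(z-D)$ are dominated by $C'(1+B_{t-1}(z_0-D))$, whose expectation $C'(1+B_t(z_0))$ is finite. Dominated convergence shows that $R_{t+1}^\eps$ is continuous and tends to $0$ as $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For $1\le t<\tau$, the function $G_t$ is finite and continuous by Lemma~\ref{lem:decomp}, and so is $\TT G_t$. Let $\tau<+\infty$. Then $D$ is unbounded, since otherwise every $B_t$ is finite. By \eqref{eq:decomp}, $G_\tau(z)=+\infty$ for $z<\xi$, and therefore $u_\tau^*(x)=+\infty$ for $x<\xi-L$. Since $D$ is unbounded, $G_{\tau+1}\equiv+\infty$. This proves (i) and the first claim in (ii).

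If $\xi\notin X$, then $G_\tau\equiv+\infty$. If $\xi\in X$ and $B_\tau(a)=+\infty$, then $B_\tau$ is continuous on $\RR$, because it is right-continuous at $a$ and is finite and convex on $(a,+\infty)$. In both cases $G_\tau$ is continuous, and so is $u_\tau^*$.

Now let \eqref{eq:crit} hold. The restriction of $G_\tau$ to $X\cap[\xi,+\infty)$ is finite and continuous. For $x\in X\cap[\xi-L,+\infty)$,
\[
m(x):=m_{G_\tau}(x)=\min\{c_2(z-x)+G_\tau(z):x\vee\xi\le z\le(x+L)\wedge M\}.
\]
By Berge's theorem, $m$ is finite and continuous on this set. We have $u_\tau^*=c_1+m$ on $[\xi-L,\xi)$ and $u_\tau^*=\min\{G_\tau,c_1+m\}$ on $X\cap[\xi,+\infty)$. Thus $u_\tau^*$ is discontinuous at $\xi-L$ and continuous outside $\{\xi-L,\xi\}$. Since $m(\xi)\le G_\tau(\xi)$,
\[
m(\xi)\le u_\tau^*(\xi)\le c_1+m(\xi)=u_\tau^*(\xi-).
\]
Finally, replacing $h$ by $\eps h$ does not change $\tau$, $a$, $\xi$, or \eqref{eq:crit}. The new value function is at least $c_1$ to the left of $\xi$. At $\xi$ it is at most $\eps B_\tau(a)+R_\tau^\eps(\xi)$, which tends to $0$ as $\eps\downarrow0$.
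\end{proof}

The following corollary is the tool for constructing jumps.

\begin{corollary}\label{cor:jump}
Let $h$ be a cost function, and suppose that, for some $n\ge2$ and $a\in\RR$, the function $B_n$ is finite exactly on $[a,+\infty)$. Then $(h,D)$ is admissible and $\tau=n$. If $\xi=a-(n-1)L$ belongs to $X$, then, for each $\delta\in(0,c_1)$ and all sufficiently small $\eps>0$, the $n$-horizon value function of $(\eps h,D)$ has a $\delta$-full jump at $\xi$.
\end{corollary}

\begin{proof}
The demand is unbounded. If $B_t(z)=+\infty$ for some $t<n$ and some $z$, then \eqref{eq:Brec} gives $B_n\ge B_{t+1}\equiv+\infty$, a contradiction. So the pair is admissible and $\tau=n$, and Theorem~\ref{thm:critical}(iii) applies.
\end{proof}

\subsection{The growth threshold}\label{sec:growth}

\begin{definition}[Weight]
A \emph{weight} is a continuous nondecreasing function $w:[0,+\infty)\to[1,+\infty)$ such that $\log w$ is concave and $w(x)\ge1+x$.
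\end{definition}

Examples are $(1+x)^p$ with $p\ge1$, $(1+x)e^{\sqrt x}$, and $e^x$. Concavity of $\log w$ and the inequality $w(0)\ge1$ imply that $w(x+y)\le w(x)w(y)$. The next two theorems are the main results.

\begin{theorem}[Continuity below the threshold]\label{thm:suff}
Let $w$ be a weight, and let $(h,D)$ be admissible with $\EE w(D)<+\infty$ and $b'\le Kw$ for some constant $K$. Then each $u_t^*$ is real-valued and locally Lipschitz. On each compact subset of $X$, it has a Lipschitz constant that depends on $D$ only through an upper bound on $\EE[b(D)+w(D)]$.
\end{theorem}

\begin{theorem}[Discontinuity above the threshold]\label{thm:sharp}
Let $w$ be a weight, and let $\psi:[0,+\infty)\to[1,+\infty)$ be nondecreasing with $\sup_x\psi(x)/w(x)=+\infty$. Let $n\ge2$ and $\delta\in(0,c_1)$. There is an admissible pair $(h,D)$ with $\EE w(D)<+\infty$, $b'\le\psi$, and $h(z)\le z$ for $z\ge0$, for which the following statements hold.
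\begin{enumerate}
\item The function $u_n^*$ has a $\delta$-full jump at $0$.
\item For $N\ge L$, let $D^N$ have the conditional distribution of $D$ given $D\le N$, and let $u_{n,N}^*$ be the $n$-horizon value function of $(h,D^N)$. Then each $D^N$ has finite support, $\sup_N\EE[b(D^N)+w(D^N)]<+\infty$, and $u_{n,N}^*(0)<\delta$ for all $N$. For each $x<0$, $u_{n,N}^*(x)\ge c_1$ for all sufficiently large $N$. Thus the finite continuous functions $u_{n,N}^*$ are not equicontinuous at $0$.
\end{enumerate}
\end{theorem}

Before proving these theorems, we record the polynomial case.

\begin{corollary}[Polynomial growth]\label{cor:poly}
Let $p\ge1$.
\begin{enumerate}
\item If $(h,D)$ is admissible, $\EE D^p<+\infty$, and $h(-x)=O(x^{p+1})$ as $x\to+\infty$, then each $u_t^*$ is real-valued and locally Lipschitz. For $p=1$, the moment condition follows from admissibility.
\item For every unbounded nondecreasing $\omega:[0,+\infty)\to[1,+\infty)$, every $n\ge2$, and every $\delta\in(0,c_1)$, there is an admissible pair with $\EE D^p<+\infty$ and $h(z)\le(1+|z|)^{p+1}\omega(|z|)$ such that $u_n^*$ has a $\delta$-full jump at $0$.
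\end{enumerate}
\end{corollary}

\begin{proof}
Take $w(x)=(1+x)^p$. For (i), convexity gives $b'(x)\le b(2x+1)/(x+1)=O(w(x))$, and Theorem~\ref{thm:suff} applies. For (ii), apply Theorem~\ref{thm:sharp} with $\psi=w\omega$, and note that $h(z)\le|z|\psi(|z|)$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:suff}, the obvious majorant $K\int_0^Dw(r)\,dr$ of $b(D)$ need not be integrable. The following inequality avoids it.

\begin{lemma}\label{lem:ineq}
If $w$ is a weight and $b'\le Kw$, then $b(x+y)\le b(x)+b(y)+eKw(x)w(y)$ for all $x,y\ge0$.
\end{lemma}

\begin{proof}
We may assume that $0<y\le x$. Let $\lambda\ge0$ be the right derivative of $\log w$ at $y$. By concavity, $w(x+r)\le w(x)e^{\lambda r}$ for $r\ge0$. Therefore
\[
b(x+y)-b(x)\le Kw(x)\int_0^ye^{\lambda r}\,dr.
\]
If $\lambda y\le1$, the integral is at most $ey\le ew(y)$. If $\lambda y>1$, concavity gives
$w(y)\ge w(1/\lambda)e^{\lambda y-1}\ge\lambda^{-1}e^{\lambda y-1}$,
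and the integral is at most $\lambda^{-1}e^{\lambda y}\le ew(y)$.
\end{proof}

Let $\FF$ be the convex cone of functions $f:X\to[0,+\infty)$ such that, for each $\beta\in X$, there is a constant $C$ with
\begin{equation}\label{eq:class}
f(z)\le C\bigl(b(z^-)+w(z^-)\bigr),\qquad |f(z)-f(z')|\le Cw(z^-)(z'-z),\qquad z\le z'\le\beta.
\end{equation}
The next lemma is stated for a set of distributions, since it is used again in Section~\ref{sec:robust}.

\begin{lemma}\label{lem:class}
Let $w$ be a weight, let $b'\le Kw$, and let $\cP$ be a nonempty set of demand distributions with $\EE_P[b(D)+w(D)]\le\Lambda<+\infty$ for all $P\in\cP$. Then $h\in\FF$. If $f\in\FF$, then $\TT f$ and $z\mapsto\sup_{P\in\cP}\EE_Pf(z-D)$ belong to $\FF$. Their constants in \eqref{eq:class} depend on $f$ and $\cP$ only through the constants of $f$ and through $\Lambda$.
\end{lemma}

\begin{proof}
The inclusion $h\in\FF$ follows from $h(z)=b(z^-)+h(z^+)$, because $h$ is bounded and Lipschitz on $[0,\beta^+]$. Let $f\in\FF$, $P\in\cP$, and $z\le z'\le\beta$. Since $(z-D)^-\le z^-+D$, Lemma~\ref{lem:ineq} and submultiplicativity of $w$ give
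\begin{align*}
\EE_Pf(z-D)&\le C\bigl(b(z^-)+\Lambda+(eK+1)\Lambda w(z^-)\bigr),\\
|\EE_Pf(z-D)-\EE_Pf(z'-D)|&\le C\Lambda w(z^-)(z'-z).
\end{align*}
Both bounds are preserved by the supremum over $P$.

The first inequality in \eqref{eq:class} holds for $\TT f$, because $\TT f\le f$. For the second, write
\[
m_f(x)=\inf_{0\le y\le L}\{c_2y+f((x+y)\wedge M)\}.
\]
Since $(x+y)\wedge M\ge x$, each function of $x$ under this infimum satisfies the second inequality in \eqref{eq:class}, with the constant of $f$ that corresponds to $(\beta+L)\wedge M$. Hence so do $m_f$ and $\TT f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Admissibility gives $\EE b(D)=B_1(0)<+\infty$. Apply Lemma~\ref{lem:class}, with $\cP$ consisting of the distribution of $D$, to $f=h+\alpha u_{t-1}^*$ and then to $f=G_t$. By induction, $u_t^*\in\FF$ for all $t$, with constants of the stated form.
\end{proof}

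In the construction for Theorem~\ref{thm:sharp}, the demand has widely separated atoms $d_k$. The marginal backorder cost increases sharply at the backlog that remains after one demand $d_k$, $n-1$ demands $d_{k-1}$, and $n-1$ orders of size $L$. From level $0$, these demands just reach the point of increase. From any lower level, they pass it.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Construction.} Let $d_0=L$ and $p_0=1/2$. For $k=1,2,\ldots$, set $\eta_k=4^{-k}p_{k-1}^n$, and choose $d_k$ such that
\begin{equation}\label{eq:dk}
d_k\ge k(d_{k-1}+1),\qquad \frac{\psi(d_k)}{w(d_k)}\ge\frac{2^{k+1}}{\eta_k\,p_{k-1}^{n-1}}.
\end{equation}
This is possible, because $\psi/w$ is unbounded but is bounded on bounded sets. Then set
\[
p_k=\frac{\eta_k}{w(d_k)},\qquad s_k=\frac1{p_k\,p_{k-1}^{n-1}},\qquad r_k=d_k+(n-1)d_{k-1}.
\]
For $k\ge1$, these definitions imply
\begin{equation}\label{eq:basic}
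(1+d_k)p_k\le\eta_k\le4^{-k}p_{k-1},\qquad \eta_{k+1}\le\eta_k/2,\qquad s_k\le2^{-k-1}\psi(d_k).
\end{equation}
In particular, $\sum_{k\ge0}p_k<1$. Let $\PP(D=d_k)=p_k$ for $k\ge0$, and let $D=0$ with the remaining probability. Then $\EE w(D)\le w(L)+\sum_{k\ge1}\eta_k<+\infty$. Define
\[
h(z)=\frac{|z|}2+\sum_{k\ge1}s_k\bigl((n-1)L-r_k-z\bigr)^+.
\]
Since $r_k-(n-1)L\ge d_k\to+\infty$, the sum is locally finite and vanishes for $z\ge0$. Thus $h$ is a cost function, and
\[
b'(x)\le\frac12+\sum_{k\ge1:\,d_k\le x}2^{-k-1}\psi(d_k)\le\psi(x).
\]
For every $t\ge1$ and $z\in\RR$,
\begin{equation}\label{eq:series}
B_t(z+(n-1)L)=\tfrac12\pi_t(z+(n-1)L)+\sum_{k\ge1}s_k\pi_t(r_k+z),
\end{equation}
and each term on the right is finite.

\emph{An estimate.} Let $A_{t,k}$ be the event that one of $D_1,\ldots,D_t$ is at least $d_{k+1}$, or that at least two of them equal $d_k$. Let $\mu=1+\EE D$. The inequality $1+S_t\le\prod_{l\le t}(1+D_l)$ and \eqref{eq:basic} give, for $i\le t$,
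\[
\EE\bigl[(1+S_t)\one_{\{D_i\ge d_{k+1}\}}\bigr]\le\mu^t\sum_{j>k}\eta_j\le2\mu^t\eta_{k+1}.
\]
For $i<j\le t$, the inequality $1+S_t\le(1+D_i+D_j)\prod_{l\ne i,j}(1+D_l)$ gives
\[
\EE\bigl[(1+S_t)\one_{\{D_i=D_j=d_k\}}\bigr]\le\mu^t(1+2d_k)p_k^2\le2\mu^t\eta_kp_k.
\]
Furthermore,
\[
s_k\eta_{k+1}=4^{-k-1}(p_k/p_{k-1})^{n-1}\le4^{-k},\qquad s_k\eta_kp_k=4^{-k}p_{k-1}\le4^{-k}.
\]
Summing over $i$, $j$, and $k$, we obtain
\begin{equation}\label{eq:estimate}
\sum_{k\ge1}s_k\,\EE\bigl[S_t\one_{A_{t,k}}\bigr]<+\infty\qquad\text{for every }t\ge1.
\end{equation}

\emph{Proof of (i).} Outside $A_{n,k}$, at most one of $D_1,\ldots,D_n$ equals $d_k$ and the others are at most $d_{k-1}$, so $S_n\le r_k$. Hence $\pi_n(r_k)\le\EE[S_n\one_{A_{n,k}}]$, and \eqref{eq:series} and \eqref{eq:estimate} imply that $B_n((n-1)L)<+\infty$. For $z<0$,
\[
s_k\pi_n(r_k+z)\ge s_k|z|\,\PP(S_n=r_k)\ge s_k|z|\,p_kp_{k-1}^{n-1}=|z|,
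\]
so the series in \eqref{eq:series} diverges. Thus $B_n$ is finite exactly on $[(n-1)L,+\infty)$. Replace $h$ by $\eps h$ with a sufficiently small $\eps\in(0,1]$. This preserves the bounds on $h$ and $b'$. By Corollary~\ref{cor:jump}, the pair is admissible, and $u_n^*$ has a $2^{-n}\delta$-full jump at $0$.

\emph{Proof of (ii).} Since $\PP(D\le N)\ge p_0=1/2$, the inequality $\EE f(D^N)\le2\EE f(D)$ holds for all $f\ge0$. This gives the uniform bound on $\EE[b(D^N)+w(D^N)]$. The operator $\TT$ is monotone and satisfies $\TT(\kappa G)\le\kappa\TT G$ for $\kappa\ge1$. By induction, $u_{t,N}^*\le2^tu_t^*$, and so $u_{n,N}^*(0)<\delta$.

Let $x<0$, and let $G_{n,N}$ be the function $G_n$ for the pair $(h,D^N)$. This pair has an infinite critical horizon, because $D^N$ is bounded. By Lemma~\ref{lem:decomp},
\[
G_{n,N}(x)\ge\alpha^{n-1}\EE\bigl[b(S_n-x-(n-1)L)\one_{\{D_1,\ldots,D_n\le N\}}\bigr].
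\]
As $N\to+\infty$, the right side increases to $\alpha^{n-1}B_n(x+(n-1)L)=+\infty$. Therefore $u_{n,N}^*(x)\ge\min\{G_{n,N}(x),c_1\}=c_1$ for large $N$.
\end{proof}

In this example, the objective function in \eqref{eq:value} for $t=n$ is less than $\delta$ at $(x,y)=(0,0)$, and it is at least $c_1$ at every feasible pair with $x<0$. So the hypothesis of the maximum theorem \cite[Theorem 8]{fkk} that is violated is feasible path transfer upper semicontinuity.

\subsection{Necessary and sufficient conditions for a fixed cost or a fixed demand}\label{sec:iff}

The threshold above concerns all costs under a common bound. The next theorem characterizes the individual costs for which \eqref{eq:adm} is sufficient.

\begin{theorem}[Characterization of cost functions]\label{thm:cost}
For a cost function $h$, the following statements are equivalent:
\begin{enumerate}
\item All $u_t^*$ are real-valued and continuous for every $D$ such that $(h,D)$ is admissible.
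\item There is $C>0$ such that $b(x+y)\le C(1+b(x+C))(1+b(y+C))$ for all $x,y\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Longrightarrow$ (i) By independence, $B_{t+1}(z)\le C(1+B_t(-|z|-C))(1+B_1(-C))$. By induction $\tau=+\infty$, and Theorem~\ref{thm:critical} applies.

(i) $\Longrightarrow$ (ii) If (ii) fails, then for each $k\ge1$ there are $x_k,y_k\ge0$ with
\[
b(x_k+y_k)>16^k(1+b(x_k+k))(1+b(y_k+k)).
\]
Let the distribution of $D$ be the sum of the point masses $4^{-k}/(1+b(x_k+k))$ at $x_k$ and $4^{-k}/(1+b(y_k+k))$ at $y_k$, $k\ge1$, and of the remaining mass at $0$. For $k\ge-z$, the $k$th pair of masses contributes at most $2\cdot4^{-k}$ to $B_1(z)$, so $(h,D)$ is admissible. Each pair contributes at least $1$ to $B_2(0)$. Thus $\tau=2$, and (i) fails by Theorem~\ref{thm:critical}.
\end{proof}

Now fix the demand. If $D$ is unbounded and has a finite mean, define the \emph{mean excess demand} over $n$ periods by
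\[
e_n(r)=\EE[S_n-r\mid S_n>r]=\frac{\pi_n(r)}{\PP(S_n>r)},\qquad r\in\RR.
\]

\begin{theorem}[Characterization of demand distributions]\label{thm:demand}
Let $\EE D<+\infty$.
\begin{enumerate}
\item All $u_t^*$ are real-valued and continuous for every $h$ such that $(h,D)$ is admissible if and only if there is $C>0$ with $\pi_2(r)\le C\pi_1(r-C)$ for all $r\in\RR$.
\item Let $n\ge2$. There is $h$ such that $(h,D)$ is admissible and $u_n^*:X\to[0,+\infty]$ is discontinuous if and only if $D$ is unbounded and $\inf_re_n(r)=0$. In this case, for each $\delta\in(0,c_1)$, one can choose $h$ so that $u_n^*$ has a $\delta$-full jump at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every cost function, $b(x)=\int(x-r)^+\,\nu(dr)$, where $\nu$ is the locally finite measure on $[0,+\infty)$ with $\nu([0,x])=b'(x)$. Conversely, every nonzero locally finite measure $\nu$ on $[0,+\infty)$ defines such a function $b$, and hence a cost function $h(z)=b(-z)+z^+$. By Tonelli's theorem,
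\begin{equation}\label{eq:mix}
B_t(z)=\int\pi_t(r+z)\,\nu(dr).
\end{equation}

(i) If the inequality holds, then $B_2(z)\le CB_1(z-C)$ by \eqref{eq:mix}, and $B_{t+1}(z)\le CB_t(z-C)$ for all $t\ge1$ by \eqref{eq:Brec}. Hence $\tau=+\infty$.

If it holds for no $C$, choose $r_k$ with $\pi_2(r_k)>2^k\pi_1(r_k-2^k)$, $k\ge1$. Then $r_k>2^k$, because
\[
\pi_2(r)\le2\EE D+r^-\le2(\EE D+2^k-r)=2\pi_1(r-2^k)\qquad\text{for }r\le2^k.
\]
Let $\nu$ be the sum of the point masses $1/\pi_2(r_k)$ at $r_k$. By \eqref{eq:mix}, $B_1$ is finite on $\RR$, while $B_2(0)=+\infty$. Hence $\tau=2$. In both cases Theorem~\ref{thm:critical} completes the argument.

(ii) If $D$ is bounded, then $\tau=+\infty$. Suppose that $D$ is unbounded and $\gamma=\inf_re_n(r)>0$. The function $\log\pi_n$ is locally Lipschitz, and its derivative is $-1/e_n$ almost everywhere. Thus
\begin{equation}\label{eq:OL}
\pi_n(r-\theta)\le e^{\theta/\gamma}\pi_n(r),\qquad r\in\RR,\ \theta\ge0.
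\end{equation}
By \eqref{eq:mix}, $B_n$ is finite everywhere or nowhere, and Theorem~\ref{thm:critical} shows that $u_n^*$ is continuous.

Suppose that $D$ is unbounded and $\inf_re_n(r)=0$. Since $e_n\ge\pi_n>0$ and $\pi_n$ is nonincreasing, $e_n$ is bounded away from zero on every half-line $(-\infty,r]$. So there are $r_k\ge k+(n-1)L$ with $e_n(r_k)\le2^{-k}$. Let $\nu$ be the sum of the point masses $1/\PP(S_n>r_k)$ at $r_k-(n-1)L$. Then
\[
B_n(z+(n-1)L)=\sum_{k\ge1}\frac{\pi_n(r_k+z)}{\PP(S_n>r_k)}.
\]
For $z=0$ the sum is at most $1$. For $z<0$ each term is at least $|z|$. Corollary~\ref{cor:jump} applies with $\xi=0$.
\end{proof}

The following corollary shows that light tails of the demand do not prevent jumps.

\begin{corollary}\label{cor:light}
Let $D$ be unbounded, and let $\EE e^{\theta D}<+\infty$ for all $\theta>0$, as for Poisson demand. For each $n\ge2$ and $\delta\in(0,c_1)$, there is $h$ such that $(h,D)$ is admissible and $u_n^*$ has a $\delta$-full jump at $0$.
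\end{corollary}

\begin{proof}
For all $\theta>0$, we have $\pi_n(r)\le\theta^{-1}e^{-\theta r}(\EE e^{\theta D})^n$. If $\gamma=\inf_re_n(r)$ were positive, \eqref{eq:OL} would give $\pi_n(r)\ge\pi_n(0)e^{-r/\gamma}$ for $r\ge0$, which is impossible. Theorem~\ref{thm:demand}(ii) applies.
\end{proof}

\section{Counterexamples}\label{sec:examples}

The first example shows that jumps do not require atoms of the demand or kinks of the cost.

\begin{example}[A jump with half-normal demand and an analytic cost]
Let $D_i=|Z_i|$, where the $Z_i$ are independent standard normal variables, and let
\[
h(z)=\int_0^z(z-r)e^{r^2/4}\,dr.
\]
This function is even, analytic, and strongly convex, and $\nu(dr)=e^{r^2/4}dr$ in \eqref{eq:mix}. Since $S_2=\max\{|Z_1+Z_2|,|Z_1-Z_2|\}$, the number $\pi_2(r)$ lies between $\EE(\sqrt2|Z_1|-r)^+$ and twice this quantity. Thus $\pi_2(r)$ has exact order $r^{-2}e^{-r^2/4}$ as $r\to+\infty$. For fixed $z$, the function $\pi_2(r+z)e^{r^2/4}$ therefore has exact order $r^{-2}e^{-rz/2}$, and $B_2$ is finite exactly on $[0,+\infty)$. By Corollary~\ref{cor:jump}, $(h,D)$ is admissible, and for each $\delta\in(0,c_1)$ and small $\eps>0$ the two-period value function of $(\eps h,D)$ has a $\delta$-full jump at $-L$.
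\end{example}

The next example distinguishes the two parts of Theorem~\ref{thm:demand}.

\begin{example}[Exponential demand allows infinite values but no jumps]
Let $D$ be exponential with mean $1$. Then $e_1\ge1$, so \eqref{eq:OL} holds for $n=1$ with $\gamma=1$. It holds for all $n$, because $\pi_n(r)=\EE\pi_1(r-S_{n-1})$. Thus, as in the proof of Theorem~\ref{thm:demand}(ii), every $u_n^*:X\to[0,+\infty]$ is continuous for every admissible cost. However, $\pi_1(r)=e^{-r}$ and $\pi_2(r)=(2+r)e^{-r}$ for $r\ge0$. For $\nu(dr)=(1+r)^{-2}e^r\,dr$, formula \eqref{eq:mix} shows that $B_1$ is finite and $B_2\equiv+\infty$. The pair is admissible, and $u_2^*\equiv+\infty$.
\end{example}

By Theorem~\ref{thm:critical}, a value function in \eqref{eq:value} that is finite everywhere is continuous. The last example shows that, under \eqref{eq:adm} alone, this implication fails for the model with unlimited orders and storage and with a lead time of one period. The example is excluded if \eqref{eq:adm} is imposed on the two-period demand.

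\begin{example}[Finite values with jumps at all positive rationals]
Let $\alpha<1$, $v_0=0$, and
\[
v_{t+1}(x)=\EE h(x-D)+\inf_{y\ge0}\bigl\{c_1\one_{\{y>0\}}+c_2y+\alpha\EE v_t(x+y-D)\bigr\},\qquad x\in\RR.
\]
Enumerate the positive rationals as $x_1,x_2,\ldots$, and let $\PP(D=x_k)$ be proportional to $2^{-k}e^{-x_k^2}$. All exponential moments of $D$ are finite, so $\inf_re_2(r)=0$ by the proof of Corollary~\ref{cor:light}. The construction in the proof of Theorem~\ref{thm:demand}(ii), with $n=2$ and with $0$ in place of $L$, gives a cost function for which $B_2$ is finite exactly on $[0,+\infty)$. By Corollary~\ref{cor:jump}, the convex function $\EE h(x-D)$ is finite, and hence continuous, on $\RR$. The convex function $H(z)=\EE h(z-S_2)$ is infinite for $z<0$, and its restriction to $[0,+\infty)$ is finite and continuous. Scale $h$ so that $\gamma:=c_1-\alpha(c_1+H(0))>0$.

We claim that, for every $t\ge3$, the function $v_t$ is finite on $\RR$ and discontinuous at every positive rational. Let $q_t(x)=v_t(x)-\EE h(x-D)$ for $t\ge1$. Then $q_1=0$, and
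\[
q_{t+1}(x)=\inf_{y\ge0}\{c_1\one_{\{y>0\}}+c_2y+F_t(x+y)\},\qquad F_t(z)=\alpha H(z)+\alpha\EE q_t(z-D).
\]
Combining two orders into one shows that
\begin{equation}\label{eq:sub}
q_t(x)\le c_1+c_2(z-x)+q_t(z),\qquad x\le z.
\end{equation}
Suppose that $q_t$ is finite and right-continuous, has left limits, and satisfies $J_t(x):=q_t(x-)-q_t(x)\ge0$ for all $x$. This is true for $t=1$. Since $\EE D<+\infty$, inequality \eqref{eq:sub} provides an integrable majorant for $q_t(z-D)$, locally uniformly in $z$. So $\EE q_t(z-D)$ has the same properties, and its jump at $z$ is $\EE J_t(z-D)$.

For $0\le x\le z$, convexity gives $H(x)\le H(0)+H(z)$. Together with \eqref{eq:sub}, this yields
\[
c_1+c_2(z-x)+F_t(z)\ge F_t(x)+\gamma.
\]
Therefore $q_{t+1}=F_t$ on $[0,+\infty)$, while $q_{t+1}(x)=-c_2x+\inf_{z\ge0}\{c_1+c_2z+F_t(z)\}$ for $x<0$. It follows that $q_{t+1}$ has the assumed properties, $J_{t+1}(0)\ge\gamma$, and $J_{t+1}(x)=\alpha\EE J_t(x-D)$ for $x>0$. For $t\ge3$ and $x>0$, we conclude that $J_t(x)\ge\alpha\gamma\,\PP(D=x)$, which proves the claim.
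\end{example}

\section{Robust inventory control}\label{sec:robust}

We return to bounded orders with immediate delivery and consider the extension proposed in \cite[Section 7]{fkk}. Let $\cP$ be a nonempty set of demand distributions. In each period, after the order is placed, an adversary chooses the distribution of that period's demand from $\cP$. As in robust dynamic programming \cite{iyengar}, the minimax functions are defined by $f_0^*=0$ and
\[
f_t^*(x)=\inf_{y\in\Phi(x)}\,\sup_{P\in\cP}\bigl\{c_1\one_{\{y>0\}}+c_2y+\EE_P\bigl[h(x+y-D)+\alpha f_{t-1}^*(x+y-D)\bigr]\bigr\}.
\]
In the cases below, either the integrands are continuous or the distributions are discrete, so the expectations are well defined.

The following theorem shows that the threshold is the same as for a single distribution. Above the threshold, it is not enough to require $\tau=+\infty$ for each member of $\cP$, because the adversary can switch distributions between periods.

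\begin{theorem}[Continuity of minimax functions]\label{thm:robust}
Let $w$ be a weight.
\begin{enumerate}
\item If $b'\le Kw$ for some $K$ and $\sup_{P\in\cP}\EE_P[b(D)+w(D)]<+\infty$, then each $f_t^*$ is real-valued and locally Lipschitz. In particular, this is true if $h(-x)=O(x^2)$ as $x\to+\infty$ and $\sup_{P\in\cP}\EE_Ph(-D)<+\infty$.
\item Let $\psi$, $n$, and $\delta$ be as in Theorem~\ref{thm:sharp}. There are a cost function $h$ with $b'\le\psi$ and distributions $P_0,P_1$ with $\EE_{P_i}w(D)<+\infty$ that have the following properties. For i.i.d.\ demands with either distribution, all finite-horizon value functions are real-valued and continuous. For $\cP=\{P_0,P_1\}$, the function $f_n^*$ has a $\delta$-full jump at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:class} and induction, $f_t^*\in\FF$ for all $t$. For the particular case, take $w(x)=1+x$. Then $b'=O(w)$ as in Corollary~\ref{cor:poly}, and $\sup_P\EE_PD<+\infty$ because $b$ grows at least linearly.

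(ii) Take $h$ and $D$ from the construction in the proof of Theorem~\ref{thm:sharp}. Let $P_1$ be the conditional distribution of $D$ given $D\in\{d_1,d_3,d_5,\ldots\}$, and let $P_0$ be its conditional distribution given the complementary event. Let $\kappa$ be the reciprocal of the smaller of the probabilities of these two events. Then, for every $f\ge0$,
\begin{equation}\label{eq:compare}
\EE f(D)\le\max_{i=0,1}\EE_{P_i}f(D)\le\kappa\,\EE f(D).
\end{equation}
In particular, $\EE_{P_i}w(D)<+\infty$. By induction, $u_t^*\le f_t^*\le\kappa^tu_t^*$ for each cost function $\eps h$. By Corollary~\ref{cor:jump}, we can choose $\eps\in(0,1]$ so that $u_n^*$ has a $\kappa^{-n}\delta$-full jump at $0$. Then $f_n^*$ has a $\delta$-full jump at $0$.

It remains to show that $\tau=+\infty$ for i.i.d.\ demands with distribution $P_i$. This property does not depend on $\eps$. By \eqref{eq:compare}, the joint distribution of $t$ such demands is at most $\kappa^t$ times the original one, so \eqref{eq:estimate} remains valid under $P_i$.

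Fix $t\ge1$ and $z\in\RR$, and let $k\ge1+\max\{t,|z|\}$. The distribution $P_i$ charges only one of the points $d_{k-1}$ and $d_k$. Consider an outcome outside $A_{t,k}$. If $P_i$ does not charge $d_k$, then $S_t\le td_{k-1}\le d_k$ by \eqref{eq:dk}. If $P_i$ does not charge $d_{k-1}$, then $S_t\le d_k+td_{k-2}$. Since \eqref{eq:dk} gives $d_{k-1}\ge td_{k-2}+|z|$, in both cases
\[
S_t\le d_k+td_{k-2}\le r_k+z.
\]
Thus, under $P_i$, we have $\pi_t(r_k+z)\le\EE_{P_i}[S_t\one_{A_{t,k}}]$ for all such $k$. By \eqref{eq:series} and \eqref{eq:estimate}, every $B_t$ is finite on $\RR$. Theorem~\ref{thm:critical} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{berge} C. Berge. \emph{Topological Spaces}. Macmillan, New York, 1963.

\bibitem{chen} S. Chen and M. Lambrecht. X-Y band and modified $(s,S)$ policy. \emph{Operations Research}, 44:1013--1019, 1996.

\bibitem{fkk} E. A. Feinberg, P. O. Kasyanov, and D. N. Kraemer. Continuity of parametric optima for possibly discontinuous functions and noncompact decision sets. arXiv:2109.06299, version dated September 10, 2021.

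\bibitem{fk} E. A. Feinberg and D. N. Kraemer. Continuity of discounted values and the structure of optimal policies for periodic-review inventory systems with setup costs. \emph{Naval Research Logistics}, 70:480--492, 2023.

\bibitem{fl} E. A. Feinberg and Y. Liang. Structure of optimal policies to periodic-review inventory models with convex costs and backorders for all values of discount factors. \emph{Annals of Operations Research}, doi:10.1007/s10479-017-2548-6; arXiv:1609.03984.

\bibitem{gallego} G. Gallego and A. Scheller-Wolf. Capacitated inventory problems with fixed order costs: Some optimal policy structure. \emph{European Journal of Operational Research}, 126:603--613, 2000.

\bibitem{iyengar} G. N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30:257--280, 2005.

\bibitem{klu} C. Kl\"uppelberg. Asymptotic ordering of distribution functions and convolution semigroups. \emph{Semigroup Forum}, 40:77--92, 1990.

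\bibitem{leslie} J. R. Leslie. On the non-closure under convolution of the subexponential family. \emph{Journal of Applied Probability}, 26:58--66, 1989.

\bibitem{rossi} R. Rossi, Z. Chen, and S. A. Tarim. On the stochastic inventory problem under order capacity constraints. \emph{European Journal of Operational Research}, 312:541--555, 2024.

\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{sw} T. Shimura and T. Watanabe. Infinite divisibility and generalized subexponentiality. \emph{Bernoulli}, 11:445--469, 2005.

\bibitem{simchi} D. Simchi-Levi, X. Chen, and J. Bramel. \emph{The Logic of Logistics}. Springer, New York, second edition, 2005.

\bibitem{tian} G. Tian and J. Zhou. The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semicontinuities. \emph{Journal of Mathematical Analysis and Applications}, 166:351--364, 1992.

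\end{thebibliography}

\end{document}
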